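# Almost everywhere weak convergence of local random fields of kernel density estimators

Claude

*Autonomous unpublished manuscript*

Abbreviated Title: LOCAL KERNEL FIELDS AT ALMOST EVERY POINT

**Abstract**

Consider a bounded, compactly supported kernel on $\mathbb R^d$ whose discontinuities have packing dimension less than $d$. We show that the centered local field of the kernel density estimator converges weakly at almost every point, for every density, if and only if the translates of the kernel satisfy a Rademacher type 2 inequality. Otherwise, for each bandwidth sequence, some density makes the field diverge along a subsequence at every point. For kernels that are Hölder in the mean, convergence holds almost everywhere if $\sqrt{\log^+ f(X_1)}\in L_{2,1}$. This is the best rearrangement invariant condition for that class of kernels. It is sharp already for a coordinatewise monotone kernel if $d\ge2$, and for the uniform kernel on a convex body if $d\ge3$.

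*AMS subject classifications:* 60F17, 62G07, 62G20.

*Keywords and phrases.* Kernel estimator, local empirical process, Lebesgue point, type 2, convex body.

## 1 Introduction and results

A kernel density estimator with a bounded, compactly supported kernel, centered at its mean, is asymptotically normal at almost every point, whatever the density. Nishiyama (1997) pointed out that a density has no intrinsic value at a single point. He therefore proved a functional limit theorem on a window of the size of the bandwidth. It covers Hölder kernels and products of monotone kernels, at points where the density is continuous. But a density need not have a version with any continuity point. We ask whether the functional theorem, like the point-wise one, holds almost everywhere for every density.

The answer depends on the kernel, and we determine exactly how. Earlier work on local empirical processes gives sufficient conditions of uniform entropy or bracketing type; see Rio (1994), Einmahl and Mason (1997), and Varron (2011), who also uses Lebesgue differentiation. Sufficiency of the uniform Donsker property of Giné and Zinn (1991) and Sheehy and Wellner (1992) is routine. Our criterion is strictly weaker than that property, and it is also necessary. It asks only for boundedness: equicontinuity turns out to follow from translation invariance.

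Let $X_1,X_2,\dots$ be i.i.d. with density $f$ on $\mathbb R^d$. A *bandwidth sequence* is a positive sequence with $b_n\to0$ and $\lambda_n=nb_n^d\to\infty$. Given $x_0\in\mathbb R^d$, put

$$\widehat f_n(x)=\frac1{\lambda_n}\sum_{i=1}^nK\Big(\frac{X_i-x}{b_n}\Big),\qquad Z^n(u)=\sqrt{\lambda_n}\,\big\{\widehat f_n(x_0+b_nu)-E\widehat f_n(x_0+b_nu)\big\}.$$

Every kernel $K$ is assumed to be bounded, Borel and compactly supported. We use two further conditions.

**Condition 1 (thin discontinuities)** *For some $\alpha>0$, the set of discontinuity points of $K$ is a countable union of sets, each of whose $\delta$-neighborhoods has volume $O(\delta^\alpha)$ as $\delta\downarrow0$. Equivalently, this set has packing dimension less than $d$.*

**Condition 2 (Hölder in the mean)** *Let $\omega_\delta(y)$ be the oscillation of $K$ on the open ball $B(y,\delta)$. For some $\alpha,L>0$, we have $\int\omega_\delta(y)\,dy\le L\delta^\alpha$ for all $\delta\in(0,1]$.*

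*Remark.* Every continuous kernel satisfies Condition 1. Condition 2 implies Condition 1, because $\omega_\delta\ge1/j$ on the $\delta$-neighborhood of $\{\inf_r\omega_r\ge1/j\}$. Condition 2 holds for Hölder kernels, for non-negative kernels with convex level sets $\{K>t\}$, and for kernels that are non-increasing functions of each $|y^{(p)}|$, where $y^{(p)}$ is the $p$-th coordinate. In the last two cases, write $K=\int_0^\infty1_{\{K>t\}}dt$ and note that the $\delta$-neighborhood of the boundary of $\{K>t\}$ has volume $O(\delta)$, uniformly in $t$.

We say that the fields *converge at $x_0$* if $Z^n\Longrightarrow Z$ in $\ell^\infty(U)$ for every bounded $U\subset\mathbb R^d$, where $Z$ is a centered, continuous Gaussian field with

$$E\,Z(u)Z(v)=f(x_0)\int K(y-u)K(y-v)\,dy.\tag{1}$$

We say that they *diverge everywhere* if there are a bounded set $U$ and a subsequence along which $\sup_{u\in U}|Z^n(u)|\to\infty$ in probability, for every $x_0\in\mathbb R^d$.

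Let $\varepsilon_1,\varepsilon_2,\dots$ be independent random signs, and define

$$T(K)=\sup\ E\operatorname*{ess\,sup}_{u\in(0,1)^d}\Big|\sum_{i=1}^m\varepsilon_ia_iK(y_i-u)\Big|.$$

The first supremum is over all $m$, all $y_i\in\mathbb R^d$, and all real $a_i$ with $\sum a_i^2\le1$. This is a type 2 constant. Pisier (1984) and Zinn (1990) related such constants to Vapnik–Červonenkis (VC) classes and to universal bounds for empirical processes.

**Theorem 1** *Let $K$ satisfy Condition 1, and fix a bandwidth sequence.*

(i) *If $T(K)<\infty$, then for every density $f$ the fields converge at every Lebesgue point of $f$.*

(ii) *If $T(K)=\infty$, then there is a density for which the fields diverge everywhere.*

In the second case, it is natural to ask how much integrability of $f$ restores convergence. Put

$$J(f)=\int_0^\infty\sqrt{P\big(\log f(X_1)>r^2\big)}\,dr,$$

the Lorentz $L_{2,1}$ functional of $\sqrt{\log^+f(X_1)}$. A *rearrangement* of a density $g$ is a density $f$ with $\mathrm{Leb}(f>t)=\mathrm{Leb}(g>t)$ for all $t>0$.

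**Theorem 2** (i) *If $K$ satisfies Condition 2 and $J(f)<\infty$, then the fields converge at almost every point. The exceptional set can be chosen to depend on $f$ only.*

(ii) *For every $d$ there is a bounded symmetric set $\Gamma\subset\mathbb R^d$ such that $K=1_\Gamma/\mathrm{Leb}(\Gamma)$ satisfies Condition 2 and has the following property. Given any bandwidth sequence, every density $g$ with $J(g)=\infty$ has a rearrangement for which the fields diverge everywhere. If $d\ge2$, then $K$ is a non-increasing function of each $|y^{(p)}|$. If $d\ge3$, then $\Gamma$ is also a convex body.*

Thus the product form in Nishiyama's monotonicity condition is not needed for bounded densities, but it cannot be dropped for general ones. For convex level sets there is a sharp change between dimensions two and three.

**Corollary 3** *Fix a bandwidth sequence.*

(i) *If $d\le2$ and $K\ge0$ has convex level sets, then the fields converge at every Lebesgue point of every density.*

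(ii) *Let $K$ be the uniform kernel on a convex body $\Gamma\subset\mathbb R^d$. The conclusion of* (i) *holds if and only if the translates of $\Gamma$ form a VC class. If they do not, then for every positive sequence $\eta_n\to0$ there are a density, a bounded set $U$ and a subsequence along which, for every $x_0$,*

$$\eta_n^{-1}\sup_{u\in U}\big|\widehat f_n(x_0+b_nu)-E\widehat f_n(x_0+b_nu)\big|\to\infty\quad\text{in probability.}$$

Naszódi and Taschuk (2010) showed that the translates of a planar convex body have VC dimension at most 3, and constructed a body in $\mathbb R^3$ for which it is infinite. Molchanov and Nagy (2026, Remark 7.4) noted that this rules out a universal Donsker theorem. Our convex example is a quantitative version of that construction.

Our last result shows that Theorem 1 (i) reaches beyond the uniform theory.

**Proposition 4** *There is a continuous, symmetric probability kernel on $\mathbb R$ with $T(K)<\infty$ such that $\{K(\cdot-u):|u|\le1\}$ is not a uniform Donsker class. In particular, it fails the uniform entropy condition.*

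## 2 Proofs

Write $K_u=K(\cdot-u)$, $\mathcal K(F)=\{K_u:u\in F\}$ and $\|K\|=\sup|K|$. Put $h_n(y)=f(x_0+b_ny)$ and $Y_i=(X_i-x_0)/b_n$, so that $Y_i$ has density $b_n^dh_n$. For a function $\phi$, let

$$Z^n\phi=\lambda_n^{-1/2}\sum_{i=1}^n\{\phi(Y_i)-E\phi(Y_i)\}.$$

Then $Z^n(u)=Z^nK_u$. The letter $S$ denotes a compact set outside which all functions under consideration vanish.

At a Lebesgue point, $\int_S|h_n-f(x_0)|\to0$. The covariances of $Z^n$ then converge to (1). Since the summands are bounded by $2\|K\|\lambda_n^{-1/2}$, the finite-dimensional distributions converge as well.

We first state two known results in this notation. Part (a) is in Bousquet (2002) and Boucheron, Lugosi and Massart (2013, Chapters 11 and 12). Part (b) is a special case of Theorem 19.28 of van der Vaart (1998). We refer to van der Vaart and Wellner (1996) as VW.

**Theorem 5** (a) *Let $\mathcal F$ be a countable class of Borel functions bounded by $B$. Put $W=\sup_{\mathcal F}|Z^n\phi|$, $\sigma^2=\sup_{\mathcal F}\operatorname{Var}Z^n\phi$, $\beta=2B\lambda_n^{-1/2}$ and $v=\sigma^2+2\beta EW$. Then $\operatorname{Var}W\le v$, and for $x>0$,*

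$$P\big(W>EW+\sqrt{2vx}+\beta x/3\big)\le e^{-x}.$$

(b) *Let $V\subset\mathbb R^d$ be bounded. Suppose that $\int_Sh_n=O(1)$, that the covariances of $Z^n$ converge, and that for every $\delta_n\downarrow0$,*

$$\sup_{u,v\in V,\ |u-v|<\delta_n}\|K_u-K_v\|_{L^2(h_n)}\to0,\qquad\int_0^{\delta_n}\sqrt{\log N_{[\,]}(t,\mathcal K(V),L^2(h_n))}\,dt\to0,$$

*where $N_{[\,]}$ is the bracketing number. Then $Z^n$ converges in $\ell^\infty(V)$ to a tight Gaussian limit.*

Given a locally integrable $h\ge0$, take a Poisson process with intensity $h$ and attach independent signs $\varepsilon_y$ to its points. For a countable, uniformly bounded class $\mathcal F$, put

$$\Pi_h\phi=\sum_y\varepsilon_y\phi(y),\qquad R(h,\mathcal F)=E\sup_{\phi\in\mathcal F}|\Pi_h\phi|.$$

Superposition and Jensen's inequality give

$$R(h,\mathcal F)\le R(h+h',\mathcal F)\le R(h,\mathcal F)+R(h',\mathcal F).\tag{2}$$

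With $W$ and $\sigma$ as in Theorem 5, and $r=\lambda_n^{-1/2}R(\lambda_nh_n,\mathcal F)$, we have

$$EW\le4r,\qquad\text{and}\qquad r\le4EW+2\sigma\quad\text{if }P(Y_1\in S)\le\tfrac12.\tag{3}$$

To see this, let $A_m=E\sup_{\mathcal F}|\sum_{i\le m}\varepsilon_i\phi(Y_i)|$. This sequence is non-decreasing and subadditive, and $R(\lambda_nh_n,\mathcal F)=EA_N$ with $N$ Poisson of mean $n$. As $P(N\ge n)\ge1/2$, we get $A_n/2\le EA_N\le2A_n$. Symmetrization gives

$$\tfrac12\sqrt{\lambda_n}\,EW\le A_n\le2\sqrt{\lambda_n}\,EW+\sqrt n\,\sup_{\mathcal F}|E\phi(Y_1)|.$$

Finally, $P(Y_1\in S)\le1/2$ implies $(E\phi(Y_1))^2\le\operatorname{Var}\phi(Y_1)$ by the Cauchy–Schwarz inequality. This proves (3).

**Lemma 6** *Let $x_0$ be arbitrary, let $F_n$ be finite subsets of a fixed bounded set, and put $r_n=\lambda_n^{-1/2}R(\lambda_nh_n,\mathcal K(F_n))$. If $r_n\to\infty$ and $1\le\tau_n=o(r_n)$ along a subsequence, then $P(\max_{F_n}|Z^n|>\tau_n)\to1$ along it.*

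*Proof.* Note that $P(Y_1\in S)\to0$. Let $W_n$ and $\sigma_n$ correspond to $\mathcal K(F_n)$. Along the indices with $\sigma_n^2\le\tau_nr_n$, (3) gives $EW_n\ge r_n/5$ eventually. Theorem 5 (a) gives $\operatorname{Var}W_n=o((EW_n)^2)$, and Chebyshev's inequality applies.

Along the other indices, choose $u_n\in F_n$ with $\operatorname{Var}Z^n(u_n)=\sigma_n^2$. Then $Z^n(u_n)/\sigma_n$ is asymptotically standard normal by Lindeberg's theorem, and $\tau_n/\sigma_n\to0$. □

**Proof of Theorem 1 (i).** Let $V$ be an open ball and $V_0=V\cap\mathbb Q^d$. The discontinuities of $K$ form a null set. So for almost all $(y_1,\dots,y_m)$, every function $u\mapsto K(y_i-u)$ is continuous at every point of $V_0$. Covering $V$ by unit cubes, we obtain for such $(y_i)$ and all $(a_i)$

$$E\sup_{u\in V_0}\Big|\sum_i\varepsilon_ia_iK(y_i-u)\Big|\le C_V\Big(\sum_ia_i^2\Big)^{1/2},\tag{4}$$

where $C_V$ is a multiple of $T(K)$. In particular,

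$$R(h,\mathcal K(V_0))\le C_V\Big(\int_Sh\Big)^{1/2}.\tag{5}$$

[*Boundedness forces small oscillations.*] For a constant intensity $\lambda>0$, put $\xi_\lambda(u)=\lambda^{-1/2}\Pi_\lambda K_u$. This field is stationary and symmetric. Its increment over a vector $v$ has standard deviation $\rho(v)=\|K_v-K\|_{L^2}$, which tends to zero as $v\to0$. We claim that

$$\Omega(\delta):=\sup_{\lambda>0}E\sup_{v\in\mathbb Q^d,\,|v|<\delta}|\xi_\lambda(v)-\xi_\lambda(0)|\to0\qquad\text{as }\delta\downarrow0.\tag{6}$$

Suppose instead that $\Omega(\delta)>4c>0$ for all $\delta$. Then for every $\delta$ there are $\lambda$ and a finite set $F\subset\mathbb Q^d\cap B(0,\delta)$, containing $0$, with $E\max_F|\xi_\lambda-\xi_\lambda(0)|>4c$. By symmetry, and since $E\xi_\lambda(0)=0$, this gives $E\max_F\xi_\lambda>2c$.

We construct finite sets $G_j$ and fields $\Xi_j$, starting with $G_0=\{0\}$ and $\Xi_0=0$. At step $j$, choose $\delta_j<2^{-j}$ so small that

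$$\#G_{j-1}\,\sqrt j\,\sup_{|v|<\delta_j}\rho(v)\le c.$$

Take a set $F_j$ and a field $\xi^{j}$ as above for $\delta=\delta_j$, with $\xi^j$ independent of the earlier fields. Put $G_j=G_{j-1}+F_j$ and $\Xi_j=\Xi_{j-1}+\xi^j$.

Let $u^*$ maximize $\Xi_{j-1}$ on $G_{j-1}$, and let $v^*$ maximize $\xi^j(u^*+\cdot)$ on $F_j$. Ties are broken by fixed orderings. By stationarity, the conditional law of $\xi^j(u^*+\cdot)$ given $\Xi_{j-1}$ is the law of $\xi^j$. Hence $E\xi^j(u^*+v^*)>2c$, and $v^*$ is independent of $\Xi_{j-1}$. This independence gives

$$E|\Xi_{j-1}(u^*+v^*)-\Xi_{j-1}(u^*)|\le\sum_{u\in G_{j-1}}E|\Xi_{j-1}(u+v^*)-\Xi_{j-1}(u)|\le c.$$

Evaluating $\Xi_j$ at $u^*+v^*$, we find by induction that $E\max_{G_j}\Xi_j\ge cj$.

On the other hand, $G_j$ consists of rational points of the unit ball. Given the Poisson points, $\Xi_j$ is a sum of the form in (4). The sum of its squared weights over the points in $S$ has mean $j\,\mathrm{Leb}(S)$. So $E\max_{G_j}\Xi_j=O(\sqrt j)$. This contradiction proves (6).

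[*Tightness on the rational points.*] As $\lambda\to\infty$, the finite-dimensional laws of $\xi_\lambda$ converge, with bounded second moments, to those of a Gaussian field with canonical metric $\rho(u-v)$. Apply Sudakov's inequality to this limit. It shows that a subset of $\mathbb Q^d\cap B(0,\delta)$ which is $\eta$-separated in that metric has at most $\exp(C_0^2\Omega(\delta)^2/\eta^2)$ points, where $C_0$ is universal.

Cover $V_0$ by $N_\delta$ balls of radius $\delta/2$ with rational centers. Take a maximal $\eta$-separated set of points of $V_0$ in each ball. This yields a partition of $V_0$ into

$$N\le N_\delta\exp(C_0^2\Omega(\delta)^2/\eta^2)$$

sets $U_k$, and points $u_k\in V_0$, such that $|u-u_k|<\delta$ and $\rho(u-u_k)\le\eta$ for $u\in U_k$. Fix $\eta$ so small that $x=\log N+1/\delta$ satisfies $\eta\sqrt x\le C_0\Omega(\delta)+\delta$.

Let $x_0$ be a Lebesgue point, and put $f_0=f(x_0)$ and $\Delta_n=\int_S|h_n-f_0|$. Let $W_{n,k}$ and $\sigma_{n,k}$ correspond to the class $\{K_u-K_{u_k}:u\in U_k\}$. Since $h_n\le f_0+|h_n-f_0|$, we obtain from (2), (3), (5) and stationarity that

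$$EW_{n,k}\le4\sqrt{f_0}\,\Omega(\delta)+8C_V\sqrt{\Delta_n},\qquad\sigma_{n,k}^2\le f_0\eta^2+4\|K\|^2\Delta_n.$$

As $\Delta_n\to0$, Theorem 5 (a) and a union bound give

$$\limsup_nP\Big(\max_kW_{n,k}>4\sqrt{f_0}\,\Omega(\delta)+\sqrt{2f_0}\,\{C_0\Omega(\delta)+\delta\}+\delta\Big)\le e^{-1/\delta}.$$

By (6) and Theorems 1.5.4 and 1.5.6 of VW, $Z^n$ converges in $\ell^\infty(V_0)$ to a tight Gaussian limit. By Example 1.5.10 of VW, it is asymptotically equicontinuous on $V_0$ for the semimetric $\sqrt{f_0}\,\rho(u-v)$, and hence for the Euclidean metric.

[*Passage to all points.*] Write the discontinuity set as an increasing union $D=\bigcup_l D_l$ of sets as in Condition 1. Fix an integer $m>d/\alpha$. Covering $V$ by $O(\delta^{-d})$ balls of radius $\delta$ shows that

$$\{(y_1,\dots,y_m):\ y_1-u,\dots,y_m-u\in D_l\text{ for some }u\in V\}$$

has outer measure $O(\delta^{\alpha m-d})$, and is therefore null. So almost surely, for every $u\in V$, fewer than $m$ of the points $Y_i-u$ lie in $D$. The function $u\mapsto EK_u(Y_1)$ is continuous. Consequently,

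$$\limsup_{v\to u}|Z^n(v)-Z^n(u)|\le2m\|K\|\lambda_n^{-1/2}\qquad\text{for all }u\in V.$$

The modulus of continuity of $Z^n$ on $V$ thus exceeds that on $V_0$ by at most $4m\|K\|\lambda_n^{-1/2}$. Theorem 1.5.7 and Addendum 1.5.8 of VW now give convergence in $\ell^\infty(V)$ to a continuous limit. □

**Proof of Theorem 1 (ii).**

[*Placing a pattern near every point.*] Consider integers $n_1<n_2<\cdots$ with $b_{n_j}\le1$. Put

$$\Lambda_j=\{z\in\mathbb Z^d:b_{n_j}z\in[-j-1,j+1]^d\},\qquad N_j=\#\Lambda_j.$$

Then $1\le N_jb_{n_j}^d\le(5j)^d$. If $x_0\in[-j,j]^d$, there is $z\in\Lambda_j$ with $w_j:=z-x_0/b_{n_j}\in[0,1)^d$.

Given probability densities $p_j$, define the density

$$f(x)=\sum_{j\ge1}\frac{2^{-j}}{N_jb_{n_j}^d}\sum_{z\in\Lambda_j}p_j(x/b_{n_j}-z).$$

With $c_j=2^{-j}(5j)^{-d}$, we have $h_{n_j}(y)\ge c_jp_j(y-w_j)$ whenever $x_0\in[-j,j]^d$. By (2), for every finite $F$,

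$$R\big(\lambda_{n_j}h_{n_j},\mathcal K(F+w_j)\big)\ge R\big(\lambda_{n_j}c_jp_j,\mathcal K(F)\big).\tag{7}$$

[*Choice of the patterns.*] Fix $j$. Since $T(K)=\infty$, there are points $y_i$, weights with $\sum a_i^2=1$, and a finite set $F_j\subset(0,1)^d$ such that

$$E\max_{u\in F_j}\Big|\sum_i\varepsilon_ia_iK(y_i-u)\Big|>2j/\sqrt{c_j}.$$

Because $T(K)$ involves an essential supremum, we may choose $F_j$ so that $K$ is continuous at each $y_i-u$ with $u\in F_j$. If the signs are replaced by standard normal variables, the expectation is at least $\sqrt{2/\pi}$ times as large.

Let $p_j$ be the mixture, with weights $a_i^2$, of the uniform densities on small balls around the $y_i$. As the balls shrink,

$$\int K_uK_vp_j\to\sum_ia_i^2K(y_i-u)K(y_i-v),\qquad u,v\in F_j.$$

So for small balls, the centered Gaussian vector with covariance $\int K_uK_vp_j$ has expected maximum modulus greater than $j/\sqrt{c_j}$. The finite-dimensional central limit theorem now gives

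$$\lambda^{-1/2}R(\lambda c_jp_j,\mathcal K(F_j))>j$$

for all large $\lambda$. Choose $n_j$ so that this holds for $\lambda=\lambda_{n_j}$. By (7) and Lemma 6, the fields diverge everywhere, with $U=[0,2]^d$. □

**Proof of Theorem 2 (i).** For $k\ge0$, put

$$t_k=\exp(2^k),\qquad\gamma_k=\Big(2^k\int_{\{f>t_k\}}f\Big)^{1/2}.$$

By monotonicity of the integrand in $J$, we have $J(f)<\infty$ if and only if $\sum\gamma_k<\infty$. The function

$$\Psi=\sum_{k:\,\gamma_k>0}2^k\gamma_k^{-1}f\,1_{\{f>t_k\}}$$

has integral $\sum\gamma_k$. Let $x_0$ be a Lebesgue point of both $f$ and $\Psi$, let $V$ be a ball, and put $q_{n,k}=\int_Sh_n1_{\{h_n>t_k\}}$. The Cauchy–Schwarz inequality gives

$$\sum_{k\ge l}(2^kq_{n,k})^{1/2}\le\Big(\sum_{k\ge l}\gamma_k\Big)^{1/2}\Big(\int_S\Psi(x_0+b_ny)\,dy\Big)^{1/2},\tag{8}$$

and the last factor is bounded in $n$.

Let $s_k=t_k^{-2/\alpha}$. Splitting according to whether $h_n\le t_k$, we get from Condition 2 that

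$$\int_S\omega_{s_k}(y-v)^2h_n(y)\,dy\le2\|K\|Lt_k^{-1}+4\|K\|^2q_{n,k}=:e_{n,k}^2.$$

For fixed $n$, the numbers $e_{n,k}$ decrease to zero. By (8),

$$\Theta_l:=\sup_n\sum_{k\ge l}2^{k/2}e_{n,k}\to0\qquad\text{as }l\to\infty.$$

If $u,v\in V$ and $|u-v|<s_k$, then $K_u$ lies between the functions $K_v\pm1_S\,\omega_{s_k}(\cdot-v)$. So $\mathcal K(V)$ is covered by at most $\exp(C2^k)$ brackets of $L^2(h_n)$-size at most $2e_{n,k}$. Hence, for all $n$, $l$ and $\delta$,

$$\int_0^\delta\sqrt{\log N_{[\,]}(t,\mathcal K(V),L^2(h_n))}\,dt\le C'(2^{l/2}\delta+\Theta_l).$$

Also, $\|K_u-K_v\|_{L^2(h_n)}\le\Theta_l$ when $|u-v|<s_l$. Theorem 5 (b) therefore applies. The tight Gaussian limit is continuous for its canonical semimetric, and hence for the Euclidean metric. □

**Proof of Theorem 2 (ii).** Say that $\Gamma$ *shatters* the balls $B_i$, $i\in I$, *within* $U_0$ if the following holds. For every finite $A\subset I$ there is $u(A)\in U_0$ such that $\Gamma+u(A)$ contains $B_i$ for $i\in A$ and is disjoint from $B_i$ for $i\notin A$. Such balls are necessarily disjoint.

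If $I$ is finite, $F=\{u(A):A\subset I\}$ and $K=\kappa1_\Gamma$, then

$$R(h,\mathcal K(F))\ge\frac\kappa4\sum_{i\in I}\min(\mu_i,\sqrt{\mu_i}),\qquad\mu_i=\int_{B_i}h.\tag{9}$$

Indeed, by (2) we may restrict $h$ to the balls. The variables $M_i=\Pi_h1_{B_i}$ satisfy $\max_A|\sum_{i\in A}M_i|\ge\frac12\sum_i|M_i|$. Since $EM_i^2=\mu_i$ and $EM_i^4=\mu_i+3\mu_i^2$, Hölder's inequality gives $E|M_i|\ge\mu_i/\sqrt{1+3\mu_i}$. This proves (9).

We next construct $\Gamma$ so that, for all small $\theta>0$, it shatters balls $B_i$ of radii $\theta^i$, $i\ge1$, within a bounded set. The balls will lie in one cube of side $1/2$. For finite $A\subset\{1,2,\dots\}$, put $s(A)=\sum_{i\in A}10^{-i}$.

[*The case $d=1$.*] Let $D_i^+$ be the set of numbers $3\cdot10^{-i}+s(A)$ with $i\in A$. Define $D_i^-$ in the same way with $i\notin A$. Consider numbers from two different sets of this family, with indices $i\le i'$. Their decimal digits are at most 4, and they differ in the $i$-th place. So they are at least $\frac59 10^{-i}$ apart. Hence the open $10^{-i}/4$-neighborhoods $O_i^\pm$ of the sets $D_i^\pm$ are disjoint subsets of $(0,1/2)$.

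Let $O=\bigcup_iO_i^+$ and $\Gamma=O\cup(-O)$. The centers $3\cdot10^{-i}$ and the shifts $u(A)=-s(A)$ have the required property.

Each $O_i^+$ consists of $2^{i-1}$ intervals, and $\bigcup_{i>l}O_i^+$ is covered by $2^l$ closed intervals of length $10^{-l}$. So the boundary of $\Gamma$ is covered by $O(2^l)$ such intervals. Condition 2 follows, with $\alpha=\log_{10}5$.

[*The case $d=2$.*] Put $\psi(t)=\pm\{10^{-i}/4-\operatorname{dist}(t,D_i^\pm)\}$ on $O_i^\pm$, and $\psi=0$ elsewhere. Since these open sets are disjoint, $\psi$ is 1-Lipschitz. Thus $\varphi(t)=2-t+\psi(t)$ is non-increasing and 2-Lipschitz. Let

$$\Gamma=\{(x,y):|x|\le1,\ |y|\le\varphi(|x|)\}.$$

Take the centers $(3\cdot10^{-i},\,2-3\cdot10^{-i})$ and the shifts $u(A)=(-s(A),s(A))$. The $i$-th center minus $u(A)$ equals $(t,2-t)$ with $t\in D_i^\pm$. This point lies $10^{-i}/4$ below the graph of $\varphi$ if $i\in A$, and equally far above it otherwise. So balls of radii $\theta^i\le10^{-i}/20$ are shattered.

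[*The case $d\ge3$.*] Following Naszódi and Taschuk, we use the fact that parallel sections of a paraboloid are translates of each other. Let $\chi$ be smooth and even, supported in $\{1/2<|t|<2\}$, with $\chi(1)=1$. Put

$$\Phi(x,y)=1-x^2-y^2-c\sum_{i\ge1}10^{-3i}\chi(10^iy)\cos(\pi10^ix).$$

The $i$-th term has $C^2$ norm $O(10^{-i})$, so $\Phi$ is concave for small $c>0$. Then $\Gamma=\{(x,y,z):|z|\le\Phi(x,y)\}$ is a convex body that is symmetric in each coordinate. Its indicator therefore has the stated monotonicity.

Take the centers $(0,10^{-i},1-10^{-2i})$ and the shifts $u(A)=(-s,0,s^2)$, where $s=s(A)$. At the $i$-th center minus $u(A)$,

$$\Phi(x,y)-|z|=-c\,10^{-3i}\cos(\pi10^is).$$

Now $10^is$ is the sum of an even integer, $1_{\{i\in A\}}$, and a number in $[0,1/9]$. So the right side is at least $0.9c\,10^{-3i}$ if $i\in A$, and at most $-0.9c\,10^{-3i}$ otherwise. Since $\Phi-|z|$ is locally Lipschitz, balls of radii $\theta^i$ are shattered for small $\theta$.

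For $d>3$, take the product with $[-1,1]^{d-3}$. For every $d\ge2$, Condition 2 follows from the Remark in Section 1.

[*The rearrangement.*] Let $J(g)=\infty$. Put $H_k=\{t_k<g\le t_{k+1}\}$ and $m_k=\int_{H_k}g$. Since

$$\sum_k2^{k/2}\Big(\sum_{l\ge k}m_l\Big)^{1/2}\le\sum_l\sqrt{m_l}\sum_{k\le l}2^{k/2}\le4\sum_l(2^lm_l)^{1/2},\tag{10}$$

the last series diverges.

Let $I_k$ be the set of integers in $(a2^{k-1},a2^k]$, where $a=1/(2d\log(1/\theta))$. For all large $k$ we have $\#I_k\ge a2^{k-2}$. We also have $\theta^{di}\ge t_k^{-1/2}$ for $i\in I_k$, so that $\mathrm{Leb}(B_i)\ge2/t_k$ when $k$ is large. We can thus choose disjoint finite sets $\mathcal L_1,\mathcal L_2,\dots$ of such indices $k$, all with $m_k>0$, satisfying

$$\sum_{k\in\mathcal L_j}(m_k\,\#I_k)^{1/2}\ge j(5j)^{d/2},\qquad\sum_{k\in\mathcal L_j}\sum_{i\in I_k}\mathrm{Leb}(B_i)\le2^{-j-2}.\tag{11}$$

Use $\Lambda_j$, $N_j$ and $w_j$ as in the proof of Theorem 1 (ii). The *balls of stage $j$* are

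$$b_{n_j}(B_i+z),\qquad z\in\Lambda_j,\ i\in I_k,\ k\in\mathcal L_j.$$

They are disjoint, and they lie in a set of period $b_{n_j}$ and density at most $2^{-j-2}$. Choose $n_j$ inductively so large that they cover at most the proportion $2^{-j-1}$ of each ball of an earlier stage, and that

$$\frac{\lambda_{n_j}m_k}{(5j)^d\,\#I_k}\ge1\qquad\text{for }k\in\mathcal L_j.\tag{12}$$

Remove from each ball all balls of later stages. At least half of its volume remains, and the remainders are pairwise disjoint.

For $k\in\mathcal L_j$, cut $H_k$ into $N_j\,\#I_k$ pieces of equal $g$-mass, one for each ball with $i\in I_k$ and $z\in\Lambda_j$. The volume of a piece is at most

$$\frac1{N_jt_k}\le\frac{b_{n_j}^d}{t_k}\le\frac12b_{n_j}^d\,\mathrm{Leb}(B_i).$$

So the remainder of each ball contains a Borel set with the same volume as its piece. These sets have finite total volume. By the isomorphism theorem for non-atomic standard measure spaces, there is a measure-preserving bijection of $\mathbb R^d$, modulo null sets, that maps each chosen set onto its piece. Let $f$ be the composition of $g$ with this map.

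If $x_0\in[-j,j]^d$, $k\in\mathcal L_j$ and $i\in I_k$, then

$$\int_{B_i+w_j}h_{n_j}\ge\frac{m_k}{b_{n_j}^dN_j\,\#I_k}\ge\frac{m_k}{(5j)^d\,\#I_k}.$$

Apply (9) to these balls $B_i+w_j$, with $h=\lambda_{n_j}h_{n_j}$. By (11) and (12), the quantity in Lemma 6 satisfies $r_{n_j}\ge\kappa j/4$. Hence the fields diverge everywhere. □

**Proof of Corollary 3.** These kernels satisfy Condition 1. For a VC class $\mathcal C$, the entropy bound for $Q=\sum a_i^2\delta_{y_i}$ (VW, Theorem 2.6.4 and Corollary 2.2.8) gives

$$E\sup_{G\in\mathcal C}\Big|\sum_i\varepsilon_ia_i1_G(y_i)\Big|\le C\Big(\sum_ia_i^2\Big)^{1/2},$$

where $C$ depends only on the VC dimension. This proves the sufficiency in (ii).

If $d\le2$, the translates of a convex body have VC dimension at most 3 (Naszódi and Taschuk, 2010, Theorem 3). Each level set of $K$ is null or differs from a convex body by a null set. Hence

$$T(K)\le\int_0^{\|K\|}T(1_{\{K>t\}})\,dt\le C\|K\|,$$

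and (i) follows.

Now suppose that the translates of $\Gamma$ shatter $m$ points $y_1,\dots,y_m$, for every $m$. We may assume that $0$ is interior to $\Gamma$ and, after a common translation, that all $y_i$ lie in $\Gamma$. Then $u(A)\in\Gamma-\Gamma$ for $A\ne\emptyset$, and $u(\emptyset)$ can be a fixed distant vector. For $t<1$ close to 1, the point $t(y_i-u(A))$ is interior to $\Gamma$ if $i\in A$, and exterior otherwise. So $\Gamma$ shatters $m$ small balls within a bounded set that does not depend on $m$.

We may assume that $\eta_n\ge\lambda_n^{-1/2}$. In the construction leading to (7), choose $n_j$ with $\eta_{n_j}\le c_j/j^2$. Let $p_j$ give equal mass to $m\ge\lambda_{n_j}$ shattered balls. By (7) and (9), for each $x_0$ and all large $j$,

$$r_{n_j}\ge\frac\kappa4c_j\sqrt{\lambda_{n_j}}\ge\frac\kappa4j^2\eta_{n_j}\sqrt{\lambda_{n_j}}.$$

Lemma 6 with $\tau_{n_j}=j\eta_{n_j}\sqrt{\lambda_{n_j}}$ gives the last assertion. It also shows that the fields diverge everywhere, which proves the necessity in (ii). □

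**Proof of Proposition 4.** Put $m_j=4^j$ and $M_j=m_j2^{m_j}+1$ for $j\ge1$. Let $k_j$ vanish outside $(1,2)$ and be linear between the points $1+q/M_j$, $0\le q\le M_j$. Let its values at $q=1,\dots,M_j-1$ list all 0–1 words of length $m_j$, one after another. Define

$$\ell_1=1/4,\qquad\ell_{j+1}=\ell_j/M_j,\qquad\phi_j(y)=2^{-j}k_j(y/\ell_j),\qquad\phi=\sum_j\phi_j.$$

The function $\phi_j$ is supported in $[\ell_j,2\ell_j]$, is bounded by $2^{-j}$, and has Lipschitz constant $2^{-j}/\ell_{j+1}$. Let $K(y)=\kappa\{\phi(y)+\phi(-y)\}$, where $\kappa$ makes the integral equal to one.

[*The bound on $T(K)$.*] Since $T$ is a seminorm and is invariant under reflection, it suffices to bound $T(\phi)$. Fix $y_i$ and $a_i$ with $\sum a_i^2\le1$, and put

$$Q=\sum_ia_i^2\delta_{y_i},\qquad\zeta_j(u)=\sum_i\varepsilon_ia_i\phi_j(y_i-u),\qquad q_j(u)=Q([u-3\ell_j,u+3\ell_j]).$$

Below, $C$ denotes universal constants. If $G$ is covered by $N$ intervals of length $\ell_{j+1}$, the entropy bound gives

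$$E\sup_G|\zeta_j|\le C2^{-j}\big\{Q(G+[\ell_j,2\ell_j])\log(2N)\big\}^{1/2}.\tag{13}$$

Partition $\mathbb R$ into intervals $I$ of length $\ell_j$, and put $q_I=Q(I+[\ell_j,2\ell_j])$. Then $\sum_Iq_I\le3$, and $q_I\le q_j(u)$ for $u\in I$. By (13) with $N=M_j$, the variable $\sup_I|\zeta_j|$ has mean at most $C\sqrt{q_I}$. By the Efron–Stein inequality, its variance is at most $4^{1-j}q_I$. Let $W_j$ be the largest deviation of these variables from their means. Summing the variances, we obtain

$$|\zeta_j(u)|\le C\sqrt{q_j(u)}+W_j\quad\text{for all }u,\qquad EW_j\le C2^{-j}.$$

Next, let $G_j=\{u:q_{j+1}(u)\ge4^{-j}\}$. This set contains at most $4^j$ points at mutual distances greater than $6\ell_{j+1}$. So it is covered by $12\cdot4^j$ intervals of length $\ell_{j+1}$. By (13), $W_j'=\sup_{G_j}|\zeta_j|$ has mean at most $C2^{-j}\sqrt j$.

Given $u$, let $j_1<j_2<\cdots$ be the indices with $u\notin G_j$. Then $q_{j_{l+1}}(u)\le q_{j_l+1}(u)<4^{-j_l}$, so that $\sum_l\sqrt{q_{j_l}(u)}\le2$. Therefore

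$$\sup_u\Big|\sum_j\zeta_j(u)\Big|\le2C+\sum_j(W_j+W_j').$$

The mean of the right side is bounded by a universal constant, so $T(\phi)<\infty$.

[*Failure of uniformity.*] Let $Q_j$ be uniform on the points $y_i=\ell_j+i\ell_{j+1}$, $1\le i\le m_j$. Consider the shifts $u=-qm_j\ell_{j+1}$, $0\le q<2^{m_j}$. On the points $y_i$, the functions $K_u$ realize every vector in $\{0,\kappa2^{-j}\}^{m_j}$. Their $L^2(Q_j)$-diameter therefore tends to zero.

But with independent standard normal $g_i$, the process $m_j^{-1/2}\sum_ig_iK_u(y_i)$ has expected range $\kappa\sqrt{2/\pi}$ over these shifts. For a uniform Donsker class, the expected moduli of continuity of such processes tend to zero uniformly over finitely supported laws (Giné and Zinn, 1991). Hence the class is not uniform Donsker. □

## 3 Remarks

Assertion (6) is an analogue of the dichotomy of Belyaev (1961), by which a stationary Gaussian process that is continuous in mean square is either continuous or unbounded. Translation invariance is essential. If $r_k$ are the Rademacher functions on $[0,1]$, the class $\{r_k/\sqrt{\log(k+1)}\}$ satisfies a type 2 inequality but is not Donsker for Lebesgue measure.

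The use of translates to spread a bad pattern to all points is in the spirit of Stein (1961). The square roots in (9) are those of the Borisov–Durst theorem; see Dudley (1999, Section 7.3).

By (10) and the Cauchy–Schwarz inequality, $J(f)$ is finite whenever

$$\int f\,\log^+f\,(\log^+\log^+f)^{p}<\infty$$

for some $p>1$. The exponent $p=1$ is not enough, as one sees by taking $2^km_k$ of order $(k\log k)^{-2}$. So for the kernels of Theorem 2 (ii), even the condition $f\in L\log L\log\log L$ does not guarantee convergence at a single point.

Condition 1 cannot simply be omitted from Theorem 1 (i). Add to a kernel the indicator of a null, dense $G_\delta$ subset of a ball. This leaves $T(K)$ unchanged. By Baire's theorem, however, a suitable translate of that set contains all sample points in the corresponding ball, which destroys tightness wherever $f(x_0)>0$.

Finally, all our results concern the centered field, since the bias requires smoothness of $f$. The densities in our counterexamples depend on the bandwidth sequence.
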